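# Turing-Optimal Private Learners Are Optimal Proof Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is *Turing-optimal* if it matches, with polynomial overhead, every efficient learner that has a constant-size program. Goel, Kakade, Kalai and Zhang (2022) showed that a neural network training pipeline can have this property. Can a differentially private pipeline likewise match every efficient *private* learner? Under assumptions from obfuscation-based cryptography and derandomization, we prove that one can if and only if propositional logic has a p-optimal proof system. Such systems are conjectured not to exist. If the network may be designed by hand for each competing program, the condition becomes the existence of an optimal proof system. If the competitors are arbitrary circuits, it becomes NP = coNP. The results cover every training procedure whose privacy holds for all networks, including DP-SGD. The key step turns the test error of any such procedure into a sound proof that a formula is a tautology. Under the same conjecture, we obtain a concept class that is privately learnable in polynomial time, although no polynomial-time learner for it is provably private in ZFC.

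## 1 Introduction

One training procedure can stand in for all efficient learning algorithms. Abbe and Sandon (2020) showed that SGD emulates any polynomial-time learner once a network is designed for it. Goel et al. (2022) removed the designer. With random restarts and a validation set, their recurrent convolutional network matches every efficient learner with a constant-size program. They call this property *Turing-optimality*.

This search works because accuracy can be measured. It never has to understand the program it selects, and Goel et al. point out that using such a program is risky. For privacy the risk is concrete: their network stores the whole training set in its weights. Validation cannot help, since differential privacy is a statement about all datasets.

The usual remedy is to place the guarantee in the optimizer. DP-SGD (Abadi et al., 2016) is private whichever network it trains. We call any procedure with this property a *private trainer*. Other examples are privacy wrappers for untrusted code, and libraries that run a program only after checking a proof of its privacy.

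We ask whether there is a best private trainer. It need only compete with learners that are themselves efficient and private, so the known gaps between private and non-private learning are no obstacle. The question has three natural versions. Under the assumptions of Section 2.3, they are equivalent to three basic problems of proof complexity.

| Private competitors | Network given to the trainer | Such a trainer exists if and only if |
|---|---|---|
| all circuits | designed for the competitor | NP = coNP |
| all succinct programs | designed for the competitor | an optimal proof system exists |
| all succinct programs | none (Turing-optimality) | a p-optimal proof system exists |

All three conditions are conjectured to be false (Cook and Reckhow, 1979; Krajíček and Pudlák, 1989; Pudlák, 2017). If so, every private trainer misses a concept class that is efficiently and privately learnable. No polynomial-size choice of architecture, initialization or hyperparameters repairs this.

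**Test error as a proof.** To each formula $\varphi$ we attach an efficiently samplable learning benchmark. If $\varphi$ is a tautology, a private learner solves the benchmark. If $\varphi$ is not, every efficient learner that solves it can be made to expose a training example. A network on which a private trainer reaches low test error is therefore a proof of $\varphi$. A trainer that matches all private learners gives a proof system that simulates all others.

### 1.1 Related work

**Universal learners.** Enumerative search goes back to Levin (1973), and Nakkiran (2021) applies it to scaling laws. Abbe and Sandon (2020), Abbe et al. (2021) and Goel et al. (2022) obtain universality from gradient-based pipelines. These results concern accuracy alone. Hutter (2002) searches over programs together with correctness proofs, and our positive results follow that pattern.

**Enforcing and checking privacy.** Privacy wrappers evaluate untrusted real-valued functions, and their known lower bounds concern black-box queries (Jha and Raskhodnikova, 2013; Linder et al., 2025). Deciding whether a given program is private is hard (Gaboardi et al., 2020). Hence an efficient sound checker is expected to reject some private *programs*. That leaves open whether every privately solvable *task* has some other program that the checker accepts. This is the question we settle, and we know of no earlier characterization of it.

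**Hardness of private learning.** Dwork et al. (2009) connected privacy to traitor tracing. Bun and Zhandry (2016) and Bun et al. (2024) construct efficiently learnable classes with no efficient private learner. Our classes do have one. Our tracing argument adapts linear tracing (Boneh et al., 2006) and its construction from obfuscation (Boneh and Zhandry, 2014), using punctured programs (Sahai and Waters, 2014). Like Bun and Zhandry, we attach proofs of well-formedness to examples. Releasing a witness-indistinguishable proof in place of a signature is an idea of Bun et al. (2016).

**Optimal proof systems in cryptography.** Ilango (2025) uses the absence of optimal proof systems to construct "effectively zero-knowledge" proofs; see also Kuykendall and Zhandry (2020). We borrow his device of proving "the real statement holds, or this formula is satisfiable" for a formula that is in fact unsatisfiable. Here it certifies that a release is private.

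## 2 Preliminaries

### 2.1 Learning and privacy

Examples lie in $\{0,1\}^d\times\{0,1\}$. Classifiers are Boolean circuits, and an invalid output denotes the zero classifier. Private learners are randomized, so we compare expected errors:
$$\mathrm{Err}_{\mathcal D}(B,m)=\mathbb E_{Z\sim\mathcal D^m,\;h\leftarrow B(Z)}\ \Pr_{(x,y)\sim\mathcal D}[h(x)\ne y].$$
A distribution is *consistent* with a class if some concept in the class has zero error on it. By Markov's inequality, expected error $\alpha$ from $\mathrm{poly}(d,1/\alpha)$ examples on all consistent distributions gives PAC learning. The parameters $\alpha,\delta\le1$ are powers of two, and polynomial bounds are nondecreasing.

Two datasets of equal size are *neighbors* if they differ in one example. A mechanism $B$ is $(\varepsilon,\delta)$-*private* (Dwork et al., 2006) if, for all neighbors $Z,Z'$ and all events $E$,
$$\Pr[B(Z)\in E]\le e^\varepsilon\Pr[B(Z')\in E]+\delta .$$

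A *private circuit* with parameters $(d,m,\delta)$ is a $(1,\delta)$-private randomized circuit that maps $m$ examples of dimension $d$ to a classifier. A *succinct private learner* is a fixed randomized Turing machine $B(Z,\delta)$ that runs in time $\mathrm{poly}(d,m,1/\delta)$ and is $(1,\delta)$-private for every $\delta$. Unrolling it gives private circuits $B_{d,m,\delta}$.

### 2.2 Proof systems

A *proof system* is a polynomial-time predicate $\Pi$ such that $\varphi$ is a tautology if and only if $\Pi(\varphi,w)=1$ for some $w$. It is *polynomially bounded* if every tautology has a proof of polynomial length. Such a system exists exactly when NP = coNP (Cook and Reckhow, 1979).

A system $\Pi^*$ *simulates* $\Pi$ if, whenever $\Pi(\varphi,w)=1$, the formula $\varphi$ has a $\Pi^*$-proof of length $\mathrm{poly}(|\varphi|+|w|)$. It *p-simulates* $\Pi$ if that proof is computable from $(\varphi,w)$ in polynomial time. It is *optimal* (*p-optimal*) if it simulates (p-simulates) every proof system.

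### 2.3 Assumptions

For a security parameter $\lambda$, put $S=2^{\lceil\log_2\lambda\rceil^2}$. A circuit is *small* if it has size $S^{O(1)}$, and a quantity is *negligible* if it is $S^{-\omega(1)}$. *Indistinguishable* means that small circuits have negligible advantage. Security is non-uniform, so it holds for worst-case choices of the circuits, statements and witnesses below.

**Assumption 1 (cryptography).** The following polynomial-time primitives exist. All verifiers are deterministic.

1. An obfuscator $\mathsf{iO}$ that always preserves functionality. Obfuscations of equivalent circuits of equal size are indistinguishable.
2. A pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$, a perfectly binding and computationally hiding commitment $\mathsf{Com}$, and a puncturable pseudorandom function $F_K:\{0,1\}^\lambda\to\{0,1\}^\lambda$. The punctured key $K\{j\}$ evaluates $F_K$ outside $j$, while $F_K(j)$ remains pseudorandom given $K\{j\}$.
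3. Non-interactive witness-indistinguishable (NIWI) proofs for NP with no setup, perfect completeness and perfect soundness.
4. Dual-mode non-interactive proofs for circuit satisfiability. Two generators, $\mathsf{Bind}$ and $\mathsf{Hide}$, each output a reference string and a trapdoor. Their reference strings are indistinguishable, and completeness is perfect in both modes.
   - For every output of $\mathsf{Bind}$, the trapdoor extracts a valid witness from every accepted proof.
   - For every output of $\mathsf{Hide}$, a simulator given the trapdoor and the statement has exactly the honest prover's output distribution, whichever witness the prover uses.

Items 2–4 follow from the decisional linear assumption at this security level; items 3 and 4 are due to Groth et al. (2012). Item 1 follows from subexponential forms of the assumptions of Jain et al. (2022).

**Assumption 2 (derandomization).** For promise problems, BPP = P and AM = NP.

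This holds if some language in E needs nondeterministic circuits of size $2^{\Omega(n)}$ at all large lengths (Impagliazzo and Wigderson, 1997; Miltersen and Vinodchandran, 2005).

## 3 Private algorithm learning and Turing-optimality

A *specification* $N$ is an arbitrary string. It may hold an architecture, initial weights, hyperparameters, source code, a proof, or padding that buys running time.

**Definition 1 (private trainer).** A *private trainer* is a randomized algorithm $T(N,\delta,Z)$ that runs in time $\mathrm{poly}(|N|,1/\delta,d,|Z|)$, outputs a classifier, and is $(1,\delta)$-private in $Z$ for every $N$ and $\delta$.

**Definition 2 (plans).** A *plan* is a specification $N$ together with a sample size $M$. Let $B$ be a private circuit with parameters $(d,m,\delta)$. The plan *$\alpha$-matches* $B$ if, for every distribution $\mathcal D$ on $d$-dimensional examples,
$$\mathrm{Err}_{\mathcal D}(T(N,\delta,\cdot),M)\le\mathrm{Err}_{\mathcal D}(B,m)+\alpha .$$
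It has *overhead $p$* if
$$|N|\le p(|B|+1/\alpha+1/\delta)\quad\text{and}\quad M\le p(d+m+1/\alpha+\log(1/\delta)).$$

Only logarithmic dependence on $1/\delta$ is allowed in $M$, because privacy is meaningful only when $\delta$ is small compared with $1/M$.

**Definition 3 (three forms of optimality).** A private trainer is:

- *universal* if there is a polynomial $p$ such that, for every private circuit $B$ and every $\alpha$, some plan of overhead $p$ $\alpha$-matches $B$;
- *succinctly universal* if, for every succinct private learner $B$, there is a polynomial $p$ such that this holds for all the circuits $B_{d,m,\delta}$;
- *Turing-optimal* if, for every succinct private learner $B$, there is a polynomial $p$ such that the plan $((1^m,1^t),M)$ $\alpha$-matches $B_{d,m,\delta}$ whenever $t\ge p(d+m+1/\alpha+1/\delta)$ and $M\ge p(d+m+1/\alpha+\log(1/\delta))$.

The first two notions are private versions of Abbe–Sandon emulation. In the third, the trainer is told nothing about its competitor beyond a sample size and a time budget.

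Our negative results need less than Definition 1.

**Definition 4 (weak trainer).** A *weak trainer* is a randomized polynomial-time algorithm $T(N,Z)$ that outputs a classifier and is $(1,\frac1{10|Z|})$-private for every $N$.

A private trainer gives a weak trainer: take $(N,1^{1/\delta})$ as the specification, and output the zero classifier if $\delta>1/(10|Z|)$.

## 4 Turing-optimal private trainers and optimal proof systems

**Theorem 1.** Under Assumptions 1 and 2:

- **(a)** A universal private trainer exists if and only if NP = coNP.
- **(b)** A succinctly universal private trainer exists if and only if an optimal proof system exists.
- **(c)** A Turing-optimal private trainer exists if and only if a p-optimal proof system exists.

**Remark.** The "if" directions use only Assumption 2. They need $M=2m$ examples in (a) and (b), and $M=O_B(m\alpha^{-2}\log^2(2/\alpha))$ in (c).

The obstruction already appears in distribution-free PAC learning, against a competitor with $\delta=0$.

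**Theorem 2.** Suppose Assumptions 1 and 2 hold and there is no optimal proof system. For every weak trainer $T$ there is a concept class $\mathcal C$ such that:

1. $\mathcal C$ has a polynomial-time $(1,0)$-private PAC learner.
2. For every polynomial $p$, there are infinitely many dimensions $d$ at which every plan with $|N|,M\le p(d)$ has $\mathrm{Err}_{\mathcal D}(T(N,\cdot),M)>1/4$ for some $\mathcal D$ consistent with $\mathcal C$.

Cryptography alone rules out the strongest forms of universality.

**Corollary 1.** Under Assumption 1, a universal private trainer would collapse the polynomial hierarchy. Moreover, no universal private trainer has plans computable from $(B,1^{1/\alpha},1^{1/\delta})$ in polynomial time.

A proof checker is also a trainer, which gives an incompleteness theorem. Here programs carry explicit polynomial clocks.

**Corollary 2.** Suppose Assumptions 1 and 2 hold, ZFC is consistent, and there is no p-optimal proof system. Then some concept class has a polynomial-time $(1,0)$-private PAC learner, yet for no polynomial-time PAC learner of the class does ZFC prove $(1,\frac1{10|Z|})$-privacy.

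### 4.1 The concept class: tokens, passes and locks

Each example carries an identity, a *token* for that identity, and its label inside a *lock*. A lock opens to a *pass*, which is a proof of knowledge of tokens for two different identities. A single test point therefore cannot open its own lock.

Let $\varphi$ be a formula and $w$ a string with $|\varphi|+|w|\le\lambda$, and let $1\le R<2^\lambda$. We read $\lambda$-bit identities as integers. The procedure $\mathsf{Setup}(\lambda,\varphi,w,R)$ works as follows.

1. Sample $\mathsf{crs}$ from $\mathsf{Hide}$ and $\mathsf{crs}'$ from $\mathsf{Bind}$.
2. Using the coins of $\mathsf{Hide}$ as the witness, compute a NIWI proof $\zeta$ of the statement: *$\mathsf{crs}$ is a possible output of $\mathsf{Hide}(1^\lambda)$, or $\varphi$ has a falsifying assignment.*
3. Sample a key $K$. Let $V$ be an obfuscation of the circuit that accepts $(u,\sigma)$ if and only if $1\le u\le R$ and $G(\sigma)=G(F_K(u))$.
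4. Sample a key $K'$ and set $\mathsf{com}=\mathsf{Com}(K')$.
5. Output the *header* $H=(\varphi,w,\mathsf{crs},\zeta,V,\mathsf{com},\mathsf{crs}')$.

By perfect binding, $H$ determines $K'$. Let $b_H(u)$ be the first bit of $F_{K'}(u)$.

A *pass* for $H$ is a proof $\pi$, accepted under $\mathsf{crs}$, of the statement
$$\exists\,u\ne u',\ \sigma,\sigma':\quad V(u,\sigma)=V(u',\sigma')=1 .$$
The circuit $\Lambda_1$ outputs 1 exactly on passes. The circuit $\Lambda_0$ always outputs 0.

A point has the form $x=(H,u,\sigma,L,\rho)$. It is *well formed* if $V(u,\sigma)=1$ and $\rho$ is accepted under $\mathsf{crs}'$ as a proof of the statement: *$\mathsf{com}$ opens to some $K'$, and $L$ is a possible output of $\mathsf{iO}(\Lambda_b)$, where $b$ is the first bit of $F_{K'}(u)$.* This test uses no secrets and applies to arbitrary strings.

All fields have fixed lengths polynomial in $\lambda$. Before obfuscation, circuits are padded to the size of the variants in Appendix B, which depends only on $\lambda$. Points thus have length $d(\lambda)$ for a fixed increasing polynomial $d$.

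**Definition 5 (the class).** For an output $H$ of $\mathsf{Setup}$, let $c_H(x)=1$ if and only if $x$ has header $H$, is well formed, and its identity $u$ satisfies $b_H(u)=1$. For a predicate $\mathsf{Cert}$, let $\mathcal C^{\mathsf{Cert}}_\lambda$ consist of the $c_H$ for all possible outputs of $\mathsf{Setup}(\lambda,\varphi,w,R)$ with $\mathsf{Cert}(\varphi,w)=1$. Put $\mathcal C^{\mathsf{Cert}}=\bigcup_\lambda\mathcal C^{\mathsf{Cert}}_\lambda$.

Soundness under $\mathsf{crs}'$ and correctness of $\mathsf{iO}$ give
$$L(\pi)=c_H(x)\quad\text{for every well-formed }x\text{ with header }H\text{ and every pass }\pi.\tag{1}$$

**Definition 6 (the benchmark).** Given a run of $\mathsf{Setup}$, the distribution $\mathcal D_H$ draws $u$ uniformly from $\{1,\dots,R\}$. It sets $\sigma=F_K(u)$, samples $L\leftarrow\mathsf{iO}(\Lambda_{b_H(u)})$ and an honest proof $\rho$, and uses the label $b_H(u)$. For a weak trainer $T$, define
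$$\mathrm{test}_T(\lambda,\varphi,w,N,M)=\mathbb E_{\mathsf{Setup}}\ \mathrm{Err}_{\mathcal D_H}(T(N,\cdot),M),$$
where $R$ is the least power of two that is at least $100(M+1)^2$.

The concept $c_H$ has zero error on $\mathcal D_H$. Sampling the benchmark requires no knowledge of whether $\varphi$ is a tautology.

### 4.2 Proof sketch for Theorem 1

The proof rests on three lemmas, proved in full in the appendices.

**Learning.** If $\varphi$ is a tautology, an accepted $\zeta$ forces $\mathsf{crs}$ to be hiding, even in an adversarial dataset. A pass then reveals nothing about which two tokens produced it, so a learner can release one.

**Lemma 1.** Suppose $\mathsf{Cert}$ accepts $(\varphi,w)$ only when $\varphi$ is a tautology. There is a $(1,0)$-private learner $B^{\mathsf{Cert}}$, running in polynomial time given an oracle for $\mathsf{Cert}$, such that $\mathrm{Err}_{\mathcal D}(B^{\mathsf{Cert}},m)\le\alpha$ for every $\mathcal D$ consistent with $\mathcal C_\lambda^{\mathsf{Cert}}$ and every $m\ge m_0(\lambda,1/\alpha)$. Neither the oracle algorithm nor the polynomial $m_0$ depends on $\mathsf{Cert}$.

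**Tracing.** If $\varphi$ has a falsifying assignment, that assignment can certify a binding $\mathsf{crs}$ without the trainer noticing. Passes now carry extractable identities. Locks that accept only some identities can then trace any accurate classifier to a training example.

**Lemma 2.** For every weak trainer $T$ there is a $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$, $|\varphi|+|w|\le\lambda$, $|N|,M\le S$, and $\varphi$ is not a tautology, then $\mathrm{test}_T(\lambda,\varphi,w,N,M)\ge2/5$.

Lemma 2 makes low test error a sound proof of $\varphi$. Lemma 1 with $\mathsf{Cert}=\Pi$ shows that, for an optimal trainer, these proofs simulate any given system $\Pi$.

**Certification.** For the converse, a privacy violation can be demonstrated by winning a guessing game. After derandomization, privacy becomes a propositional statement, up to a slack that subsampling removes.

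**Lemma 3.** Under Assumption 2, there is a polynomial-time map from $(B,1^{1/\delta})$, where $B$ is a randomized circuit on datasets, to a formula $\mathsf{Priv}(B,\delta)$ such that
$$B\text{ is }(1,\delta)\text{-private}\ \Longrightarrow\ \mathsf{Priv}(B,\delta)\text{ is a tautology}\ \Longrightarrow\ B\text{ is }(\ln3,2\delta)\text{-private}.$$

In a p-optimal system, every succinct private learner has efficiently constructible proofs of these formulas. Program search can then find the learner and its proof together.

## 5 Discussion

**What is lost.** It is easy to write a private program whose privacy is unprovable: let it publish its input upon finding a contradiction in ZFC. Deleting that instruction repairs the program. Corollary 2 is different because it applies to every efficient learner for the class.

**Hand design and discovery.** Without privacy, the results of Abbe and Sandon and of Goel et al. both hold unconditionally. With privacy, the gap between designing a network and discovering an algorithm becomes the gap between having short proofs and finding them.

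**Other guarantees.** Lemma 2 uses privacy once, to show that a negligible-probability event stays unlikely when one example is changed. Any constant $\varepsilon$ would do, and the attack only queries the classifier as a black box. Similar characterizations may hold for other guarantees that held-out data cannot check.

## 6 Conclusion

Whether one training procedure can replace all efficient private learners is, under our assumptions, a problem of proof complexity. The standard conjectures there imply that none can. Two questions remain open: whether obfuscation can be removed, and what the exact conditions are for trainers that must have $\delta=0$ or run in time polynomial in $\log(1/\delta)$. Our negative results cover such trainers, but our positive results do not.

**Limitations.** The results are conditional. Some hardness assumption is necessary, since P = NP implies Assumption 2 and all three conditions of Theorem 1. The hard classes are cryptographic, and they say nothing about the accuracy of DP-SGD on natural data.

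## A Learning: proof of Lemma 1

We use a variant of the exponential mechanism (McSherry and Talwar, 2007) that releases a key together with an attached sample.

**Lemma 4 (selection).** Let each dataset $Z$ of size $m$ assign scores $s_Z(\kappa)\in\{0,\dots,m\}$ to keys $\kappa\in\{0,1\}^a$. Assume that at most $m$ scores are nonzero, and that each score changes by at most 1 between neighbors. Let $Q_\kappa$ be distributions on $\{0,1\}^{a'}$ that do not depend on $Z$. Assume that, given $Z$, one can efficiently list the nonzero scores and sample exactly from $Q_\kappa$ for those keys. Put
$$\ell=a+a',\qquad\gamma=5/4,\qquad\Delta=\lceil\log_\gamma(3m^22^\ell)\rceil,\qquad s^*=\max_\kappa s_Z(\kappa).$$
Then there is a polynomial-time $(\frac12,0)$-private mechanism such that, with probability at least $1-2/m$, either

- it outputs $(\kappa,\pi)$ with $s_Z(\kappa)\ge\max(1,s^*-\Delta)$ and $\pi$ in the support of $Q_\kappa$, or
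- it outputs $\bot$ and $s^*<\Delta$.

*Proof.* Choose among the following branches with probability proportional to weight.

- With weight $m2^\ell$, output $\bot$.
- With weight $2^\ell$, output a uniformly random pair.
- For each $\kappa$ of nonzero score, with weight $\gamma^{s_Z(\kappa)}-1$, output $(\kappa,\pi)$ with $\pi\sim Q_\kappa$.

The output $(\kappa,\pi)$ has total weight $1-Q_\kappa(\pi)+\gamma^{s_Z(\kappa)}Q_\kappa(\pi)$. Between neighbors, the weight of each output changes by a factor of at most $\gamma$, so its probability changes by a factor of at most $\gamma^2$.

There are at most $m+2$ branches, each of probability at least $2^{-O(m+\ell)}$. Polynomially many fair coins therefore realize all branch probabilities within a factor $1.01$. Privacy follows from $1.01^2\gamma^2<e^{1/2}$.

If $s^*<\Delta$, only the uniform branch can violate the conclusion, and its probability is at most $1.01/m$. If $s^*\ge\Delta$, the violating branches have weight at most
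$$(m+1)2^\ell+m\gamma^{s^*-\Delta}\le3m2^\ell\gamma^{s^*-\Delta}\le\gamma^{s^*}/m,$$
while the total weight is at least $\gamma^{s^*}$. ∎

**The learner.** If the dimension is not of the form $d(\lambda)$, output the zero classifier. Otherwise, call an arbitrary header *certified* if $\mathsf{Cert}(\varphi,w)=1$ and $\zeta$ is accepted. Let $n_Z(H,u)$ count the well-formed examples in $Z$ with label 1, header $H$ and identity $u$. Apply Lemma 4 twice.

1. Use keys $(H,u)$, scores $n_Z(H,u)$, and no attached sample. On output $(H_1,u_1)$, let $h_1$ accept exactly the well-formed points with header $H_1$ and identity $u_1$.
2. Use keys $H$. An uncertified header has score 0, and a certified header has score
$$s_Z(H)=\sum_un_Z(H,u)-\max_un_Z(H,u)=\min_u\sum_{u'\ne u}n_Z(H,u').$$
Let $Q_H$ be the distribution of an honestly generated pass. On output $(H_2,\pi)$, let $h_2$ accept exactly the well-formed points with header $H_2$ and $L(\pi)=1$.

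An output of $\bot$ gives the zero function. Return $h_1\vee h_2$.

**Privacy.** Both scores change by at most 1 between neighbors. If $H$ is certified, then $\varphi$ is a tautology, so perfect soundness of $\zeta$ puts $\mathsf{crs}$ in the range of $\mathsf{Hide}$. Thus $Q_H$ is the same for every witness and does not depend on $Z$.

If $s_Z(H)>0$, then $Z$ contains valid tokens for two distinct identities, so $Q_H$ can be sampled. Headers that are uncertified or have no witness always score 0, and for them $Q_H$ may be fixed arbitrarily. Lemma 4 therefore applies on all datasets. By composition, the learner is $(1,0)$-private.

**Accuracy.** Let the labels come from $c_H\in\mathcal C^{\mathsf{Cert}}_\lambda$. Then $H$ is certified, and every positive example is well formed with header $H$. Let $\Delta=\mathrm{poly}(\lambda)+O(\log m)$ bound the parameter of Lemma 4 in both calls. Both calls succeed with probability at least $1-4/m$; assume they do.

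Since a selected key has positive score, $h_1\le c_H$ pointwise. If the second call does not return $\bot$, then $H_2=H$ and $\pi$ is a pass. By (1), the output is then exactly $c_H$.

Otherwise $s_Z(H)<\Delta$, so fewer than $\Delta$ positive examples lie outside the most frequent identity. The first call then ensures that the output $h_1$ makes at most $2\Delta$ training mistakes. It belongs to a set of $2^\lambda+1$ functions determined by $H$. Hoeffding's inequality and a union bound give
$$\mathrm{Err}_{\mathcal D}(B^{\mathsf{Cert}},m)\le\frac{2\Delta+5}m+\sqrt{\frac{\ln((2^\lambda+1)m)}{2m}} .$$
This is at most $\alpha$ for $m\ge\mathrm{poly}(\lambda,1/\alpha)$. ∎

## B Tracing: proof of Lemma 2

The test experiment draws a header, $M$ training examples and one test example, runs $T$, and reports whether the classifier errs. This experiment and all its variants below are small circuits, with an exponent depending only on $T$. The negligible terms are therefore uniform in $\varphi,w,N,M$. Also $R=S^{O(1)}<2^\lambda$ for large $\lambda$.

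Let $u_0$ be the test identity and $u_1,\dots,u_M$ the training identities. They are distinct except with probability $\binom{M+1}2/R\le1/200$. Fix any distinct values for them, and fix a falsifying assignment of $\varphi$.

### B.1 Switching modes

We make five changes in order. Each alters the error probability negligibly.

1. Generate $\zeta$ from the falsifying assignment, using witness indistinguishability. The coins behind $\mathsf{crs}$ are no longer used.
2. Sample $\mathsf{crs}$ from $\mathsf{Bind}$, using indistinguishability of the modes.
3. Sample $\mathsf{crs}'$ from $\mathsf{Hide}$, for the same reason. Then generate every $\rho$ with the simulator. All the statements are true, so simulation does not change the distribution. The opening of $\mathsf{com}$ is no longer used.
4. Set $\mathsf{com}=\mathsf{Com}(0^{|K'|})$, using hiding.
5. Replace the first bits of $F_{K'}(u_0),\dots,F_{K'}(u_M)$ by independent uniform bits, in both the labels and the locks. This uses pseudorandomness, as $K'$ now appears nowhere else.

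We work in the resulting experiment. Let $\omega$ consist of $H$, both trapdoors, and the test token $\sigma_0=F_K(u_0)$. Let $h$ be the trainer's output. For a circuit $\Lambda$, define
$$q(\Lambda)=\Pr[h(H,u_0,\sigma_0,L,\rho)=1],$$
where $\omega$ and $h$ are fixed, $L\leftarrow\mathsf{iO}(\Lambda)$, and $\rho$ is simulated. The test label is uniform and independent of $(\omega,h)$, so the error probability is
$$\tfrac12-\tfrac12\,\mathbb E[q(\Lambda_1)-q(\Lambda_0)].\tag2$$

For any fixed $\omega$ and $h$, computing this prediction from $L$ takes a small circuit. Security of $\mathsf{iO}$ thus gives, for every $\omega$ and $h$,
$$\Lambda\text{ equivalent to }\Lambda'\ \Longrightarrow\ |q(\Lambda)-q(\Lambda')|\text{ is negligible}.\tag3$$

### B.2 Accusing an identity

For $0\le j\le R$, let $\Lambda^{(j)}$ accept $\pi$ if and only if $\pi$ is a pass and both identities extracted from it lie in $\{1,\dots,j\}\cup\{u_0\}$. Extracted identities are distinct and lie in $\{1,\dots,R\}$. Hence $\Lambda^{(0)}$ is equivalent to $\Lambda_0$, and $\Lambda^{(R)}$ is equivalent to $\Lambda_1$.

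Write $q_j=q(\Lambda^{(j)})$ and $\tau=1/(20R)$. Given $(\omega,h)$ and $j\ge1$, use $O(\lambda/\tau^2)$ trials to estimate $q_j$ and $q_{j-1}$ within $\tau/8$, with failure probability at most $2^{-\lambda}$. *Accuse $j$* if the estimates differ by more than $\tau/2$.

Unless the estimation fails, $j$ is accused when $|q_j-q_{j-1}|>\tau$, and is not accused when $|q_j-q_{j-1}|\le\tau/4$.

Let $Z^{-j}$ be the training set with the example of identity $j$, if there is one, replaced by the all-zero example.

**Claim.** If $T$ is run on $Z^{-j}$, then $j$ is accused with negligible probability.

*Proof.* If $j=u_0$, then $\Lambda^{(j)}$ and $\Lambda^{(j-1)}$ are equivalent, and (3) applies.

Otherwise, every token used in the experiment can be computed from $K\{j\}$. We make three further changes, each altering the probability of accusation negligibly.

1. Let $V$ obfuscate the circuit that checks $G(\sigma)=y$ when $u=j$, where $y=G(F_K(j))$, and otherwise performs the original check using $K\{j\}$. This circuit is equivalent to the original one.
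2. Replace $F_K(j)$ in the definition of $y$ by a uniform string, using security at the punctured point.
3. Replace $y$ by a uniform $2\lambda$-bit string, using security of $G$.

Now $y$ is outside the image of $G$ except with probability $2^{-\lambda}$. In that case $V$ accepts no token for $j$, so extraction from a pass never returns $j$. The circuits $\Lambda^{(j)}$ and $\Lambda^{(j-1)}$ are then equivalent, and (3) applies again. ∎

### B.3 Applying privacy

Now run $T$ on the actual training set $Z$. If $j$ is not a training identity, then $Z=Z^{-j}$, and $j$ is accused with negligible probability.

If $j$ is a training identity, fix $\omega$ and $Z$. The datasets $Z$ and $Z^{-j}$ are neighbors, and the accusation is a randomized function of the trainer's output. Applying privacy and averaging over $\omega$ and $Z$ gives
$$\Pr[j\text{ is accused}]\le e\cdot\mathrm{negl}+\frac1{10M}.$$

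There are $M$ training identities and $R=S^{O(1)}$ identities in all. So, except with probability $1/10+\mathrm{negl}$, every $j$ satisfies $|q_j-q_{j-1}|\le\tau$. Therefore
$$\mathbb E[q_R-q_0]\le R\tau+\tfrac1{10}+\mathrm{negl}=\tfrac3{20}+\mathrm{negl}.$$
By (2) and (3), the error probability is at least $17/40-\mathrm{negl}$. Undoing the changes of B.1 and averaging over the identities gives
$$\mathrm{test}_T\ge\tfrac{199}{200}\cdot\tfrac{17}{40}-\mathrm{negl}\ge\tfrac25$$
for all large $\lambda$. ∎

## C From trainers to proof systems

Fix a weak trainer $T$. The quantity $\mathrm{test}_T$ can be estimated by sampling in time $\mathrm{poly}(\lambda,|N|,M)$. By Assumption 2, some deterministic polynomial-time algorithm accepts when it is at most $1/4$ and rejects when it is at least $2/5$.

Define $\Pi_T$ to accept two kinds of proof of $\varphi$:

- a complete truth table showing that $\varphi$ is a tautology;
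- a tuple $(1^\lambda,w,N,1^M)$ with $\lambda\ge\max(\lambda_0,|\varphi|+|w|)$ and $|N|,M\le S$ on which that algorithm accepts.

Truth tables make $\Pi_T$ complete, and Lemma 2 makes it sound.

Call $(N,M)$ *good* for $\mathcal C^{\mathsf{Cert}}_\lambda$ if $\mathrm{Err}_{\mathcal D}(T(N,\cdot),M)\le1/4$ for every consistent $\mathcal D$.

**Lemma 5.** Let $\Pi$ be a proof system. Suppose that, for all large $\lambda$, some plan with $|N|,M\le\mathrm{poly}(\lambda)$ is good for $\mathcal C^\Pi_\lambda$. Then $\Pi_T$ simulates $\Pi$. If the plans are computable in time $\mathrm{poly}(\lambda)$, then $\Pi_T$ p-simulates $\Pi$.

*Proof.* Since $S$ is superpolynomial, there is a constant $\lambda_1\ge\lambda_0$ from which on the plans exist and satisfy $|N|,M\le S$. Given $\Pi(\varphi,w)=1$, take $\lambda=\max(\lambda_1,|\varphi|+|w|)$ and the corresponding plan. Every $\mathcal D_H$ in the benchmark for $(\lambda,\varphi,w)$ is consistent with $\mathcal C^\Pi_\lambda$. So $\mathrm{test}_T\le1/4$, and $(1^\lambda,w,N,1^M)$ is a $\Pi_T$-proof of $\varphi$. ∎

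**Proof of Theorem 2.** Since $\Pi_T$ is not optimal, it fails to simulate some $\Pi$. Take $\mathcal C=\mathcal C^\Pi$. Lemma 1 gives the first property, and the contrapositive of Lemma 5 gives the second. ∎

**Proof of Theorem 1, "only if".** Let $T$ be the weak trainer obtained from the given private trainer.

For (b), fix any proof system $\Pi$. The learner $B^\Pi$ of Lemma 1 is a succinct private learner that ignores $\delta$. Let $p$ be its polynomial from Definition 3, and set
$$\alpha=\tfrac18,\qquad m=m_0(\lambda,8),\qquad\overline M=p(d(\lambda)+m+8+\lambda).$$
Let $\delta$ be the largest power of two that is at most $1/(10\overline M)$.

For large $\lambda$ we have $\log(1/\delta)\le\lambda$. A matching plan $(N,M)$ of overhead $p$ then has $M\le\overline M$, so $\delta\le1/(10M)$. Its error on consistent distributions is at most $\frac18+\frac18$. Thus $((N,1^{1/\delta}),M)$ is a good plan for $T$ of size $\mathrm{poly}(\lambda)$. By Lemma 5, $\Pi_T$ simulates $\Pi$. As $\Pi$ was arbitrary, $\Pi_T$ is optimal.

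For (c), use the same parameters with $M=\overline M$ and $N=(1^m,1^t)$, where $t=p(d(\lambda)+m+8+1/\delta)$. This plan is computable in polynomial time, so $\Pi_T$ is p-optimal.

For (a), given a formula $\varphi$, let $\mathsf{Cert}_\varphi$ accept exactly the pairs whose formula is $\varphi$. Take $\lambda$ to be the larger of $|\varphi|$ and a sufficiently large constant. Let $B_\varphi$ be the circuit for $B^{\mathsf{Cert}_\varphi}$ on $m_0(\lambda,8)$ examples. It is constructible from $\varphi$ in a fixed polynomial time.

If $\varphi$ is a tautology, $B_\varphi$ is private by Lemma 1. Choose $\alpha$ and $\delta$ as above. Universality gives a good plan, and hence a $\Pi_T$-proof of $\varphi$ with $w$ empty. Its length is bounded by one polynomial in $|\varphi|$ for all tautologies. So NP = coNP. ∎

**Proof of Corollary 1.** Without Assumption 2, the proofs in part (a) can still be checked by sampling. Hence coNP ⊆ MA ⊆ AM, which collapses the polynomial hierarchy (Boppana et al., 1987).

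Suppose the plans were computable in polynomial time. Given any $\varphi$, compute the plan for $B_\varphi$, rejecting if a time or size bound is exceeded, and estimate its test error. This error is at most $1/4$ for tautologies and at least $2/5$ otherwise. Thus NP ⊆ BPP, contradicting the security of $G$. ∎

**Proof of Corollary 2.** Define $T$ as follows. Its specification consists of a clocked program $A$, a ZFC proof that $A$ is $(1,\frac1{10|Z|})$-private at all input sizes, and padding. If the proof is valid and $|N|$ exceeds the clock bound for the size of $Z$, then $T$ runs $A(Z)$. Otherwise it outputs the zero classifier.

A privacy violation by a clocked program can be verified by a finite computation, so ZFC would prove it. By consistency, $T$ is a weak trainer.

Take a system $\Pi$ that $\Pi_T$ does not p-simulate. By Lemma 1, $\mathcal C^\Pi$ has a polynomial-time $(1,0)$-private PAC learner. Suppose it had a provably private polynomial-time PAC learner. Fix that learner's accuracy and failure parameters to $1/8$. The learner, its proof and polynomial padding then give good plans computable in polynomial time. This contradicts Lemma 5. ∎

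## D From proof systems to trainers

### D.1 Proof of Lemma 3

Consider the promise problem on inputs $(B,1^{1/\delta})$ whose yes-instances are not $(\ln3,2\delta)$-private and whose no-instances are $(1,\delta)$-private. We give a constant-round interactive proof for it.

The prover sends neighbors $Z,Z'$. Let $P$ and $Q$ be the distributions of $B(Z)$ and $B(Z')$. In one challenge, the verifier secretly chooses $P$ with probability $1/4$ and $Q$ otherwise, sends a sample, and asks which was chosen. The best possible success probability is
$$\tfrac34+\tfrac14\max_E\big(P(E)-3Q(E)\big).$$
On a yes-instance, suitable neighbors make this exceed $3/4+\delta/2$. On a no-instance it is at most $3/4+\delta/4$, because $e<3$.

The verifier sends $O(1/\delta^2)$ independent challenges at once, and accepts if at least a $3/4+3\delta/8$ fraction of the answers are correct. Given the samples, the secret choices are independent. So the number of correct answers of any prover is stochastically dominated by that of the prover who answers each challenge optimally. Hoeffding's inequality gives completeness and soundness.

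Constant-round private-coin proofs can be converted to AM protocols (Goldwasser and Sipser, 1986; Babai and Moran, 1988). By Assumption 2, some NP language contains all yes-instances and excludes all no-instances. Let $\mathsf{Priv}(B,\delta)$ be the negation of the Cook–Levin formula for membership in that language. ∎

### D.2 Proof of Theorem 1(a) and (b), "if"

Fix a proof system $\Pi^*$. The trainer $T^*$ reads its specification as $(B,w)$, where $B$ is a circuit on $m$ examples. It checks that $Z$ has $2m$ examples of the right dimension and that $\Pi^*(\mathsf{Priv}(B,\delta),w)=1$. If a check fails, it outputs the zero classifier. Otherwise it groups $Z$ into $m$ consecutive pairs, keeps a uniformly random member of each, and runs $B$.

**Privacy.** The checks do not depend on the contents of $Z$. If they pass, $B$ is $(\ln3,2\delta)$-private by Lemma 3.

Fix neighbors $Z,Z'$ and an event. Let $a$ and $a'$ be its probabilities under $Z$ and $Z'$, given that the differing example is kept. Let $a_0$ be its common probability given that the partner of that example is kept. Privacy of $B$ gives $a\le3a'+2\delta$ and $a\le3a_0+2\delta$. Averaging with weights $2/3$ and $1/3$ gives $a\le2a'+a_0+2\delta$, and so
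$$\frac{a+a_0}2\le2\cdot\frac{a'+a_0}2+\delta .$$
Thus $T^*$ is a private trainer.

**Matching.** When the checks pass, $T^*$ on $2m$ independent examples has the same output distribution as $B$ on $m$. It remains to supply short proofs.

For (a), take $\Pi^*$ polynomially bounded. For each private circuit $B$, the formula $\mathsf{Priv}(B,\delta)$ is a tautology, so it has a proof of length $\mathrm{poly}(|B|,1/\delta)$.

For (b), take $\Pi^*$ optimal and let $B$ be a succinct private learner. Define $\Pi_B$ to accept truth-table proofs, and also to accept $(1^d,1^m,1^{1/\delta})$ as a proof of $\mathsf{Priv}(B_{d,m,\delta},\delta)$. This is a proof system because $B$ is private. Since $\Pi^*$ simulates it, these formulas have $\Pi^*$-proofs of length $\mathrm{poly}(d,m,1/\delta)$. ∎

### D.3 Proof of Theorem 1(c), "if"

Take $\Pi^*$ p-optimal, and fix an enumeration of deterministic programs.

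> **Algorithm 1: private program search**
>
> **Input:** specification $(1^m,1^t)$, parameter $\delta$, and $M$ examples of dimension $d$.
>
> 1. Set $k=\lfloor\sqrt{M/(4m)}\rfloor$. If the specification is malformed or $k=0$, output the zero classifier.
> 2. Form $k^2$ disjoint blocks $Z_{ij}$ of size $2m$. Keep the remaining $v\ge M/2$ examples for validation.
> 3. For each $i\le k$, run program $i$ on $(d,m,\delta)$ for $t$ steps. Let $N_i$ be its output, or the empty string if it has not halted.
> 4. For all $i,j\le k$, set $h_{ij}=T^*(N_i,\delta,Z_{ij})$.
> 5. Apply Lemma 4 to the validation set, scoring the key $(i,j)$ by the number of examples that $h_{ij}$ labels correctly.
>
> **Output:** the selected $h_{ij}$, or the zero classifier if no valid key is returned.

The running time is $\mathrm{poly}(m,t,1/\delta,d,M)$.

**Privacy.** Changing an example in a block affects one call to $T^*$, and the rest of the algorithm is post-processing of that call. Changing a validation example affects only step 5. In both cases the algorithm is $(1,\delta)$-private.

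**Matching.** Let $B$ be a succinct private learner. Since $\Pi^*$ p-simulates $\Pi_B$, some program $i_B$ prints the circuit $B_{d,m,\delta}$ together with a $\Pi^*$-proof of $\mathsf{Priv}(B_{d,m,\delta},\delta)$ in time $\mathrm{poly}(d,m,1/\delta)$. Suppose that $t$ exceeds this time and that $k\ge i_B$.

Put $\mu=\mathrm{Err}_{\mathcal D}(B_{d,m,\delta},m)$. The classifiers $h_{i_B1},\dots,h_{i_Bk}$ are independent, and each has expected error $\mu$. By Markov's inequality, each has error at most $\mu+\alpha/2$ with probability at least $\alpha/3$. So one of them does, except with probability $e^{-\alpha k/3}$.

By Lemma 4, except with probability $2/v$, the output makes at most $O(\log M)$ more validation mistakes than the best candidate. This includes the case of output $\bot$, where the best score is itself $O(\log M)$. Hoeffding's inequality for the $k^2$ candidates and the zero classifier then bounds the expected error by
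$$\mu+\frac\alpha2+e^{-\alpha k/3}+O\!\left(\sqrt{\frac{\log M}M}\right).$$
For a suitable constant $C_B$, every $M\ge C_B\,m\,\alpha^{-2}\log^2(2/\alpha)$ ensures $k\ge i_B$ and makes this at most $\mu+\alpha$. Hence Algorithm 1 is a Turing-optimal private trainer. ∎
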